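\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{An optimal approximation scheme for hidden independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The latent independent weight $\lambda(P)$ of a distribution $P$ on $\{0,1\}^d$ is the largest weight that a product distribution can carry in a mixture representation of $P$. Pearson and Lladser compute it in $2^{O(d^2)}$ operations, and leave open whether it can be approximated efficiently. We show how to find an independent component of weight at least $\lambda(P)^{1+\epsilon}$ in time $2^{O(d)}\epsilon^{-d/2}$, which for fixed $\epsilon$ is polynomial in the size of the table of $P$. We then prove that the exponent $d/2$ is optimal under the Strong Exponential Time Hypothesis, for accuracies ranging from small constants down to $d^{-2}$. Under this hypothesis, approximating $\lambda(P)$ within a constant factor has complexity $d^{(1/2+o(1))d}$, and computing it exactly requires time $d^{(1-o(1))d}$. As an application of the scheme, we show that a uniformly random source has independent weight asymptotic to $d\ln d/2^{d+1}$.
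\end{abstract}

\maketitle

\section{Introduction}

Suppose that three symptoms are recorded for each of $34$ patients, and that every pattern in $\{0,1\}^3$ with zero, one, two or three symptoms is seen $6$, $6$, $3$ or $1$ times, respectively. The symptoms are dependent under the resulting distribution $P$. Even so, $24$ of the patients fit an independent model:
\begin{equation}\label{eq:example}
P=\tfrac{24}{34}\cdot Be(1/2)\otimes Be(1/3)\otimes Be(1/4)+\tfrac{10}{34}\cdot R,
\end{equation}
where $Be(p)$ is the Bernoulli distribution with mean $p$, and $R$ is a probability distribution. The independent component in~(\ref{eq:example}) uses up the counts along the chain of patterns $000$, $100$, $110$, $111$. Permuting its three parameters gives five more components of the same weight, each with its own chain. If we remove one patient with pattern $110$, the two components whose chains pass through $110$ no longer fit, while the other four still do. A single entry of the table can therefore impose a combinatorial constraint on the components.

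Pearson and Lladser~\cite{PL} call the largest weight of an independent component the \emph{latent independent weight} of $P$, and denote it by $\lambda(P)$. It measures the fraction of a population that an independence model can explain. For a source on $d$ bits, given by a table with $N=2^d$ entries, their algorithm uses $2^{O(d^2)}=N^{O(\log N)}$ operations. They report that general-purpose numerical optimizers become unstable beyond $d\approx5$, and suggest that a specialized method might approximate $\lambda(P)$ efficiently. This leads to the question: \emph{how much time does it take to find the independence hidden in a source, to a prescribed accuracy?}

In this article we answer the question with matching upper and lower bounds. Theorem~\ref{thm:upper} gives a deterministic algorithm that finds a component of weight at least $\lambda(P)^{1+\epsilon}$ in time $2^{O(d)}\epsilon^{-d/2}$. This weight is within $\epsilon$ of $\lambda(P)$, and also within a factor $N^\epsilon$ of it. Theorem~\ref{thm:lower} shows that, under the Strong Exponential Time Hypothesis (SETH), the constant $1/2$ in the exponent cannot be lowered for either guarantee. Three cases are displayed below. Here $\delta>0$ is arbitrary, and factors polynomial in the bit length are omitted.

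\begin{center}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Accuracy & Time achieved & Time excluded by SETH\\ \hline
$\pm\epsilon$, or factor $N^\epsilon$ (small fixed $\epsilon$) & $N^{\frac12\log_2(1/\epsilon)+O(1)}$ & $N^{(\frac12-\delta)\log_2(1/\epsilon)}$\\
any constant factor & $2^{O(d)}d^{d/2}$ & $d^{(1/2-\delta)d}$\\
$\pm d^{-2}$ & $2^{O(d)}d^{d}$ & $d^{(1-\delta)d}$
\end{tabular}
\medskip
\end{center}

The weaker Exponential Time Hypothesis (ETH) already rules out computing $\lambda(P)$ in time polynomial in $N$. Our lower bounds do not assume a gap version of either hypothesis. Finally, Theorem~\ref{thm:random} uses the scheme to determine how much independence a typical unstructured source contains.

\subsection{Related Work}

Latent weights for general classes of models are studied in~\cite{PL0}. In the analysis of contingency tables, $1-\lambda(P)$ is known as the \emph{mixture index of fit} $\pi^*$ of the independence model, due to Rudas, Clogg and Lindsay~\cite{RCL}. It has been computed by EM and by nonlinear programming~\cite{RCL,XL}, which are local methods. For matrices with growing sides, the related problem of rank-one nonnegative underapproximation is NP-hard, by reduction from maximum edge biclique~\cite{GG}. That approach does not carry over to binary sources, where the analogue of a biclique is one of only $3^d$ subcubes. We know of no earlier polynomial-time approximation scheme, and of no earlier superpolynomial lower bound, for the problem in~\cite{PL}.

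Our algorithm starts from the observation in~\cite{PL} that the constraints are linear in logarithmic coordinates, and combines it with the usual mean-field bound~\cite{WJ}. Growing a list of candidates one coordinate at a time, and bounding its length with a Gram matrix, are ideas used by Bakshi et al.~\cite{Bak} to learn the closest quantum product state.

Lower bounds of the form $d^{\Omega(d)}$ under ETH were developed by Lokshtanov, Marx and Saurabh~\cite{LMS}, and applied to truth-table inputs by Ilango~\cite{Ila}. Knauer, K\"onig and Werner~\cite{KKW} prove hardness of norm maximization by cutting vertices off a product of polygons, and codes have been used to create gaps under SETH since~\cite{ARW}. To obtain the exact exponent, we combine the greedy vertices of submodular polyhedra~\cite{Edm} with error-correcting codes for write-once memories~\cite{RS,ZC} and with high-rate locally decodable codes~\cite{GKS}. We prove the versions of these tools that we need.

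\section{Independent Weights and Affine Functions}

For $p\in[0,1]^d$, let $Q_p:=\otimes_{i=1}^dBe(p_i)$, and let $\Omega_p\subset\{0,1\}^d$ be its support, which is a subcube. A \emph{source} is a probability distribution $P$ on $\{0,1\}^d$. It may have zero entries. Define
\[
\lambda(P):=\max\{\lambda\ge0\mid P\ge\lambda\cdot Q_p\text{ for some }p\in[0,1]^d\},\qquad D:=\ln\frac1{\lambda(P)},
\]
where the inequality is entrywise. The maximum exists by compactness, and we fix a product distribution $Q^*$ attaining it. Point masses are product distributions, so $0\le D\le d\ln2$.

We write $\KL(\cdot\|\cdot)$ for the Kullback--Leibler divergence, and $\rho(P,Q):=\sum_\omega\sqrt{P(\omega)Q(\omega)}$ for the \emph{affinity} of two distributions. Affinity is multiplicative over products. By the Cauchy--Schwarz inequality, it does not decrease when we pass to marginals. In one dimension:
\begin{equation}\label{eq:aff}
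\rho\big(Be(x),Be(x')\big)=1-\tfrac12\big(\sqrt x-\sqrt{x'}\big)^2-\tfrac12\big(\sqrt{1-x}-\sqrt{1-x'}\big)^2.
\end{equation}

\subsection{Formulation by Linear Programs}

Given $p\in[0,1]^d$ such that $P>0$ on $\Omega_p$, consider the linear program
\[
\LP(p):\qquad\text{maximize }\E_{Q_p}(\ell)\text{ over affine functions $\ell$ on $\Omega_p$ such that }\ell\le\ln P.
\]
It is feasible and bounded, and has at most $d+1$ variables and $2^d$ constraints. If $\ell$ is feasible then $e^\ell$, extended by zero outside $\Omega_p$, is a multiple of a product distribution and lies below $P$. Its \emph{weight} $w(\ell):=\sum_{\omega\in\Omega_p}e^{\ell(\omega)}$ is therefore at most $\lambda(P)$.

Our first result shows that $\LP(p)$ recovers a nearly optimal component as soon as $Q_p$ is close to $Q^*$ in divergence. The distribution $Q_p$ need not be a heavy component itself.

\begin{lemma}\label{lem:lp}
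Suppose that $\delta:=\KL(Q_p\|Q^*)$ is finite. Then $P>0$ on $\Omega_p$, and $\rho(P,Q_p)\ge e^{-(D+\delta)/2}$. Moreover, if each right-hand side in $\LP(p)$ is lowered by at most $\eta\ge0$, then every optimal solution $\ell$ satisfies $w(\ell)\ge e^{-D-\delta-\eta}$.
\end{lemma}
\begin{proof}
Since $\delta$ is finite, $Q^*>0$ on $\Omega_p$. Hence $\ell^*:=\ln(\lambda(P)Q^*)$ is a finite affine function on $\Omega_p$, and $\ell^*\le\ln P$. With expectations taken under $Q_p$, we have $\E(\ell^*-\ln Q_p)=-D-\delta$. The function $\ell^*-\eta$ is feasible, so Jensen's inequality gives
\[
\ln w(\ell)=\ln\E\big(e^{\ell-\ln Q_p}\big)\ge\E(\ell-\ln Q_p)\ge-D-\delta-\eta.
\]
In the same way, $\rho(P,Q_p)\ge\E\big(e^{(\ell^*-\ln Q_p)/2}\big)\ge e^{-(D+\delta)/2}$.
\end{proof}

\subsection{Geometry of the Candidates}

We look for $p$ on a grid. For $0<h\le1$, let
\[
G_h:=\big\{(jh)^2,\;1-(jh)^2\ \big|\ j\ge0\text{ is an integer and }(jh)^2\le1/2\big\}.
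\]
Note that $|G_h|\le4/h$.

\begin{lemma}\label{lem:round}
There is $p\in G_h^d$ such that $\KL(Q_p\|Q^*)\le8dh^2$.
\end{lemma}
\begin{proof}
Divergence is additive over products, so consider one marginal $Be(x^*)$ of $Q^*$. By symmetry, assume that $x^*\le1/2$. Let $x$ be the largest number of the form $(jh)^2$ not exceeding $x^*$. If $x^*=0$ then $x=x^*$. Otherwise $0\le x^*-x\le2h\sqrt{x^*}$, and the inequality $\ln y\le y-1$ gives
\[
\KL\big(Be(x)\|Be(x^*)\big)\le\frac{(x-x^*)^2}{x^*(1-x^*)}\le8h^2.\qedhere
\]
\end{proof}

To lose only $\epsilon D$ in Lemma~\ref{lem:lp}, we need $h^2$ of order $\epsilon D/d$. When $\lambda(P)$ is bounded away from zero, the grid then has at least $d^{d/2}2^{-O(d)}$ points, which is superpolynomial in $N$. However, few of these points have the affinity that Lemma~\ref{lem:lp} guarantees.

\begin{lemma}\label{lem:few}
Let $0<K\le d$ and $1\le i\le d$, and let $R$ be a distribution on $\{0,1\}^i$. The number of $p\in G_h^i$ with $\rho(R,Q_p)\ge e^{-2K}$ is at most
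\[
e^{8d}\Big(2+\frac6h\sqrt{K/d}\Big)^i.
\]
\end{lemma}
\begin{proof}
Let $t:=\lceil d/K\rceil$, so that $d\le tK\le2d$. Consider the unit vectors $v:=(\sqrt R)^{\otimes t}$ and $v_p:=(\sqrt{Q_p})^{\otimes t}$, for $p\in G_h^i$. Each $p$ counted in the lemma contributes at least $e^{-4tK}\ge e^{-8d}$ to $\sum_p\langle v,v_p\rangle^2$. This sum is at most the largest eigenvalue of the Gram matrix of the $v_p$, and hence at most its largest row sum. The sum of row $p$ is
\[
\prod_{j=1}^i\ \sum_{x\in G_h}\rho\big(Be(p_j),Be(x)\big)^t.
\]
By~(\ref{eq:aff}), each of the two halves of $G_h$ contributes to an inner sum at most
\[
\sup_{y\in\mathbb R}\sum_{n\in\mathbb Z}e^{-t(nh-y)^2/2}\le1+\frac1h\sqrt{2\pi/t}\le1+\frac3h\sqrt{K/d}.\qedhere
\]
\end{proof}

\section{An Algorithm for $\lambda(P)$}

In what follows, a source is presented as a table of $2^d$ nonnegative integers with total less than $2^b$, and $P$ is the normalized table. A component is reported through a subcube and the rational coefficients of an affine function on it. We write $\bar p_i$ for the mean of the $i$-th coordinate under $P$, and $P_{\le i}$ for the distribution of the first $i$ coordinates.

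Algorithm~\ref{alg} guesses $D$ within a factor of two, lists the grid points that have large affinity with $P$, and solves one linear program for each.

\begin{algorithm}
\caption{An approximation scheme for $\lambda(P)$}\label{alg}
\begin{algorithmic}
\If{$P=Q_{\bar p}$} \Return $P$, with weight $1$\EndIf
\For{$K=d,\,d/2,\,d/4,\ldots$ with $K\ge2^{-bd}/(d+1)$}
\State $h\gets$ the largest power of two with $h^2\le\epsilon K/(32d)$
\State $\mathcal L_0\gets\{\text{the empty vector}\}$
\For{$i=1,\ldots,d$}
\State $G^{(i)}\gets\{x\in G_h:\ |\sqrt x-\sqrt{\bar p_i}|\le\sqrt{2K},\ |\sqrt{1-x}-\sqrt{1-\bar p_i}|\le\sqrt{2K}\}$
\State $\mathcal L_i\gets$ a subset of $\mathcal L_{i-1}\times G^{(i)}$ containing each $p$ with $\rho(P_{\le i},Q_p)\ge e^{-K}$,
\State \qquad and no $p$ with $\rho(P_{\le i},Q_p)<e^{-2K}$
\EndFor
\For{$p\in\mathcal L_d$ such that $P>0$ on $\Omega_p$}
\State solve $\LP(p)$, with $\ln P$ rounded down by at most $\epsilon K/8$
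\State record the solution $\ell$, and a lower estimate of $\ln w(\ell)$ with error at most $\epsilon K/8$
\EndFor
\EndFor
\State \Return the recorded solution with the largest estimate
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every source $P$ and $0<\epsilon\le1$, one can find an independent component of $P$ of weight $w\ge\lambda(P)^{1+\epsilon}$ in deterministic time
\[
2^{O(d)}\,\epsilon^{-d/2}\,\poly\big(b,\log(1/\epsilon)\big).
\]
\end{theorem}
\begin{proof}
Round $\epsilon$ down to a power of two and run Algorithm~\ref{alg}. We may assume that $P\ne Q_{\bar p}$. The entries of these two distributions have a common denominator less than $2^{bd}$, so their total variation distance is at least $2^{-bd}$. On the other hand, $P$ is within distance $1-\lambda(P)\le D$ of $Q^*$. The same then holds for each pair of marginals, so $Q^*$ is within distance $dD$ of $Q_{\bar p}$. Hence $D\ge2^{-bd}/(d+1)$, and some round of the outer loop has $D\le K\le2D$.

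In that round, let $p$ be the point given by Lemma~\ref{lem:round}, so that $\KL(Q_p\|Q^*)\le\epsilon K/4$. By Lemma~\ref{lem:lp}, $\rho(P,Q_p)\ge e^{-K}\ge1-K$. This bound passes to all marginals. By~(\ref{eq:aff}), it follows that $p_i\in G^{(i)}$ for each $i$, and then by induction that $(p_1,\ldots,p_i)\in\mathcal L_i$. Thus $\LP(p)$ is solved. By Lemma~\ref{lem:lp}, the estimate recorded for it is at least
\[
-D-\frac{\epsilon K}4-\frac{\epsilon K}8-\frac{\epsilon K}8\ge-(1+\epsilon)D.
\]
All recorded solutions are feasible, and all estimates are from below, so the output has the required weight.

We now bound the running time. There are $O(bd)$ rounds, and in each of them $h^2>\epsilon K/(128d)$. Lemma~\ref{lem:few} therefore gives $|\mathcal L_i|\le e^{8d}(70/\sqrt\epsilon)^i$. The set $G^{(i)}$ corresponds to two intervals of indices $j$ in the definition of $G_h$. Each has $O(\sqrt{d/\epsilon})$ elements, and its endpoints can be found by binary search. So a round examines $2^{O(d)}\epsilon^{-d/2}$ vectors.

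For each vector, the affinity is a sum of at most $2^d$ terms, which we compute within $(e^{-K}-e^{-2K})/3$. This takes $\poly(d,b,\log(1/\epsilon))$ bits of precision. The linear programs have rational data of the same length, and are solved in time polynomial in their size~\cite{Sch}. Finally, if $\ell$ has constant term $y_0$ and coefficients $y_i$ on the free coordinates of $\Omega_p$, then $\ln w(\ell)=y_0+\sum_i\ln(1+e^{y_i})$, which can be estimated in polynomial time.
\end{proof}

\begin{corollary}\label{cor:upper}
The weight $w$ in Theorem~\ref{thm:upper} satisfies
\[
0\le\lambda(P)-w\le\epsilon\big(1-\lambda(P)\big)\qquad\text{and}\qquad1\le\lambda(P)/w\le N^\epsilon.
\]
In particular, $1-w$ is within a factor $1+\epsilon$ of the mixture index of fit.
\end{corollary}
\begin{proof}
Write $\lambda=\lambda(P)$. Then $\lambda-\lambda^{1+\epsilon}\le\epsilon\lambda\ln(1/\lambda)\le\epsilon(1-\lambda)$, and $\lambda\ge1/N$.
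\end{proof}

\section{Lower Bounds for $\lambda(P)$}

In this section we reduce satisfiability to the approximation of $\lambda(P)$. We identify binary vectors with sets of coordinates.

The construction extends the example in the Introduction. We split the coordinates into blocks. On each block we place a source whose optimal components correspond to chains of $L$ sets. There are roughly $L^d$ ways to choose all the chains, which is enough to encode about $d\log_2L$ Boolean variables. We then lower the entries of the table that reveal a violated clause. To match Theorem~\ref{thm:upper}, a violation must be detectable at accuracy $\epsilon\approx L^{-2}$.

There are two obstacles. An entry of the table sees only one set of each chain, so information must be readable from a single set. Also, departing from a chain at just one of its $L$ sets is cheap, so each variable must be readable in about $L$ disjoint ways. We overcome both with codes whose redundancy is negligible.

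\subsection{Chains and Stability}

Let $L,g\ge1$ and $k\ge(L+1)g$ be integers, and let $0<z\le1$. Define $\beta:=\ln(1+1/L)$, so that $1/(2L)\le\beta\le1/L$, and
\[
F(i):=\beta\sum_{t=1}^L\min(i,tg),\qquad a_i:=F(i)-F(i-1).
\]
Then $1\ge a_1\ge\cdots\ge a_k=0$, and $a_{tg}-a_{tg+1}=\beta$ for $1\le t\le L$. Also define
\[
\phi(y):=\ln(1+ze^y),\qquad\Phi:=\sum_{i=1}^k\phi(a_i).
\]
Call an affine function $\ell$ on the subsets of $\{1,\ldots,k\}$ \emph{admissible} if $\ell(T)\le F(|T|)$ for all $T$. Its \emph{loss}, and its \emph{slack} at level $t$, are
\[
\Delta(\ell):=\Phi-\ln\sum_Tz^{|T|}e^{\ell(T)},\qquad\sigma_t(\ell):=F(tg)-\max_{|T|=tg}\ell(T).
\]

A \emph{chain} is a sequence $S=(S_1\subset\cdots\subset S_L)$ with $|S_t|=tg$. It defines the admissible function $\ell_S(T):=\beta\sum_t|T\cap S_t|$. The coefficients of $\ell_S$ are a rearrangement of the $a_i$, so $\Delta(\ell_S)=0$. Comparing $\ell_S$ with $F$ term by term gives
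\begin{equation}\label{eq:chain}
\ell_S(T)\le F(|T|)-\beta\,|T\setminus S_t|,\qquad\text{when }|T|=tg.
\end{equation}

\begin{lemma}\label{lem:stab}
Every admissible $\ell$ satisfies
\[
\Delta(\ell)\ge\frac{z\beta}{40}\sum_{t=1}^L\min\big(\sigma_t(\ell),g\big).
\]
\end{lemma}
\begin{proof}
Write $\ell(T)=y_0+\sum_{i\in T}y_i$, and assume by symmetry that $y_1\ge\cdots\ge y_k$. For $0\le i\le k$, let $\xi_i:=F(i)-y_0-y_1-\cdots-y_i\ge0$. Then $\sigma_t(\ell)=\xi_{tg}$, and
\[
\Delta(\ell)=\xi_0+\sum_{i=1}^k\big(\phi(a_i)-\phi(y_i)\big).
\]
Since $a_i-y_i=\xi_i-\xi_{i-1}$, any numbers $1=c_0\ge c_1\ge\cdots\ge c_{k+1}=0$ satisfy
\begin{equation}\label{eq:abel}
\xi_0+\sum_{i=1}^kc_i(a_i-y_i)=\sum_{i=0}^k(c_i-c_{i+1})\,\xi_i,
\end{equation}
and each term on the right is nonnegative. We use this identity twice. Note that $\phi'$ is increasing with values in $(0,1)$, and that $\phi''(y)\ge ze^y/(1+e^y)^2\ge z/10$ on $[-1,2]$. Call level $t$ \emph{tame} if $y_{tg}\in[-1,2]$, and \emph{wild} otherwise.

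First take $c_i:=\int_0^1\phi'(xa_i+(1-x)y_i)\,dx$, for $1\le i\le k$. These numbers are nonincreasing, and the left side of~(\ref{eq:abel}) equals $\Delta(\ell)$. If $t$ is tame and $i=tg$ then, because $y_{i+1}\le y_i$,
\[
c_i-c_{i+1}\ge\int_0^1\Big(\phi'\big(xa_i+(1-x)y_i\big)-\phi'\big(xa_{i+1}+(1-x)y_i\big)\Big)\,dx\ge\frac{z\beta}{20}.
\]
Hence
\begin{equation}\label{eq:tame}
\Delta(\ell)\ge\frac{z\beta}{20}\sum_{t\text{ tame}}\sigma_t(\ell).
\end{equation}

Next take $c_i:=\phi'(y_i)$. Since the left side of~(\ref{eq:abel}) is nonnegative,
\[
\Delta(\ell)\ge\sum_{i=1}^k\big(\phi(a_i)-\phi(y_i)-\phi'(y_i)(a_i-y_i)\big).
\]
The $i$-th term is the integral of $|x-a_i|\,\phi''(x)$ over the interval between $a_i$ and $y_i$. It is nonnegative, and it is at least $z/20$ when $y_i\notin[-1,2]$, because $a_i\in[0,1]$. If $y_{tg}>2$ then $y_i>2$ for $(t-1)g<i\le tg$. If $y_{tg}<-1$ then $y_i<-1$ for $tg<i\le(t+1)g$. Different wild levels give disjoint ranges, so
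\begin{equation}\label{eq:wild}
\Delta(\ell)\ge\frac z{20}\sum_{t\text{ wild}}g.
\end{equation}
The lemma follows by averaging~(\ref{eq:tame}) and~(\ref{eq:wild}), since $\beta\le1$.
\end{proof}

\subsection{Two Codes}

From now on, $u\ge6$ and $r\ge1$ are integers, $q$ is a power of two, and
\begin{equation}\label{eq:param}
L:=q^u,\qquad g:=qr,\qquad k:=(L+L/q)\,g=q^u(q+1)r,\qquad m:=(u-2)\,g\log_2q.
\end{equation}
Whenever we require $q$ to be large, the threshold does not depend on $r$.

The first code stores $m$ bits in each set of a chain, so that they can be read from any nearby set. It is an error-correcting write-once memory code in the spirit of~\cite{RS,ZC}.

\begin{lemma}\label{lem:wom}
Let $q$ be large in terms of $u$. In time $2^{O(k)}$ one can assign a label $\lab(T)\in\{0,1\}^m$ to each $T\subset\{1,\ldots,k\}$ of size $g,2g,\ldots,Lg$, with the following property. For all $\alpha_1,\ldots,\alpha_L\in\{0,1\}^m$ there is a chain $S$ such that
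\[
\lab(T)=\alpha_t\qquad\text{whenever }|T|=tg\text{ and }|T\setminus S_t|\le r.
\]
\end{lemma}
\begin{proof}
We treat each level $t$ separately. Give the sets of size $tg$ the metric $|T\setminus T'|$. The \emph{ball} of $T$ consists of the sets within distance $2r$ of it. All balls have the same size $V$, and
\[
V\le\Big(\sum_{i\le2r}\binom ki\Big)^2\le\Big(\frac{ek}{2r}\Big)^{4r}\le(3q^{u+1})^{4r}.
\]
Since $g=qr$, for large $q$ and all $r\ge1$ we have $eV^3\le q^{g/2}$ and $2k\le q^{g/2}$.

Mark each set independently with probability $1/V$, the mark being a uniform element of $\{0,1\}^m$. Call $T$ an \emph{$\alpha$-center} if it has mark $\alpha$ and no other set in its ball is marked. This event depends only on the ball of $T$, and has probability at least $1/(eV2^m)$.

A set $A$ of size $(t-1)g$ has $\binom{k-(t-1)g}{g}\ge(L/q)^g=2^mq^g$ supersets of size $tg$. A ball meets the balls of at most $V^2$ sets. We can thus greedily select at least $2^mq^g/V^2$ supersets of $A$ with disjoint balls. Say that the pair $(A,\alpha)$ is \emph{bad} if none of the selected supersets is an $\alpha$-center. By independence, this has probability at most $\exp(-q^g/(eV^3))\le e^{-2k}$. There are at most $2^{k+m}\le4^k$ pairs, so the expected number of bad pairs is less than one.

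Conditionally on the status of any collection of sets, the probability that a pair is bad is an explicit product over disjoint balls, which can be computed exactly in time $2^{O(k)}$. Fix the status of the sets one at a time, never increasing the conditional expectation. In time $2^{O(k)}$, this produces a marking with no bad pairs.

Distinct centers are more than $2r$ apart, so each $T$ is within distance $r$ of at most one center. Let $\lab(T)$ be the mark of that center, or zero if there is none. Given $\alpha_1,\ldots,\alpha_L$, start from $S_0=\emptyset$ and let $S_t$ be an $\alpha_t$-center containing $S_{t-1}$.
\end{proof}

The second code is the space $\mathcal C$ of functions $\F_q^{u+1}\to\F_2$ that sum to zero along every affine line. Its high rate is known; see~\cite[Theorem 1.3]{GKS} and the references there. We include a proof along the lines of~\cite{GKS}.

\begin{lemma}\label{lem:code}
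If $q$ is large in terms of $u$ then $\dim\mathcal C\ge(1-1/u)\,q^{u+1}$.
\end{lemma}
\begin{proof}
The equations defining $\mathcal C$ have the same rank over $\F_2$ and over $\F_q$, so it suffices to find enough independent solutions with values in $\F_q$. Let $U:=u+1$, and fix an integer $c$ with $2^c>U$. The monomials $\prod_{i=1}^Ux_i^{e_i}$ with $0\le e_i<q$ are linearly independent functions. Call one \emph{good} if, for some $v\ge0$ with $2^{v+c}\le q$, the binary digits in positions $v,\ldots,v+c-1$ vanish in every $e_i$. The fraction of good monomials is at least $1-(1-2^{-cU})^{\lfloor(\log_2q)/c\rfloor}$, which tends to one.

Restrict a good monomial to a line with parameter $\tau$. In characteristic two, the result is a linear combination of powers $\tau^j$ with $j=\sum_if_i$, where each nonzero binary digit of $f_i$ is also one of $e_i$. Write $j=j_1q+j_0$ with $0\le j_0<q$. Then $j_1\le U-1$, and the residue of $j_0$ modulo $2^{v+c}$ is at most $U(2^v-1)$. Consequently,
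\[
j_1+j_0\le U-1+q-2^{v+c}+U(2^v-1)<q-1.
\]
On $\F_q$ we have $\tau^j=\tau^{j_1+j_0}$, and every power with exponent less than $q-1$ sums to zero over $\F_q$. So each good monomial is a solution.
\end{proof}

By Gaussian elimination, we can find a set $I\subset\F_q^{u+1}$ of size $\dim\mathcal C$ on which the elements of $\mathcal C$ take arbitrary values. Working bit by bit, each map $I\to\{0,1\}^m$ extends to a \emph{codeword}, that is, a map $\F_q^{u+1}\to\{0,1\}^m$ whose sum modulo two vanishes along every line. The \emph{recovery sets} of a point $x\in\F_q\times\F_q^u$ are the $L$ sets
\[
\{x+\tau\cdot(1,y)\mid\tau\in\F_q\setminus\{0\}\},\qquad y\in\F_q^u.
\]
They are pairwise disjoint, and the points within each have distinct first coordinates. The value of a codeword at $x$ is the sum of its values over any recovery set of $x$.

\subsection{From Formulas to Sources}

A CNF formula with nonempty clauses is \emph{$\chi$-colored} if its variables are given $\chi$ colors so that the variables of each clause have distinct colors.

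\begin{lemma}\label{lem:red}
Let $q$ be large in terms of $u$ and $\chi$, let $d:=u\chi qk$, and let $z\in\{1,1/d\}$. Let $\Psi$ be a $\chi$-colored formula with $n\le(u-5)\,d\log_2q$ variables. In time $2^{O(d)}\poly(|\Psi|)$, with an absolute constant in the exponent, one can compute a source $P>0$ on $\{0,1\}^d$ with $b=\poly(d)$, and a rational number $\lambda_0$, such that:
\begin{enumerate}
\item if $\Psi$ is satisfiable then $\lambda(P)\ge\lambda_0$;
\item if $\Psi$ is unsatisfiable then $\lambda(P)\le\lambda_0\exp(-zd\,q^{-2u-3})$;
\item if $z=1/d$ then $\lambda_0\ge1/16$ and $\lambda(P)\ge1/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split the $d$ coordinates into $u\chi$ \emph{arrays}. Split each array into $q$ \emph{blocks} of size $k$, indexed by $\F_q$, and label the subsets of each block as in Lemma~\ref{lem:wom}. A \emph{slot} is a pair $(B,t)$, with $B$ a block and $1\le t\le L$. Identifying the levels with $\F_q^u$, the slots of an array become the points of $\F_q\times\F_q^u$. The slots in a recovery set then lie in distinct blocks.

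The slots of an array that belong to $I$ have room for $W:=|I|\,m$ bits. For $q\ge u$ we have $Lg\ge(1-1/u)k$, so Lemma~\ref{lem:code} and~(\ref{eq:param}) give
\[
(u-1)\chi W\ge(1-1/u)^3(u-2)\,d\log_2q\ge n.
\]
Storing different colors in different arrays thus requires at most $n/W+\chi\le u\chi$ arrays. In this way, assign to each variable its own bit in a slot of $I$, in some array. The variables of a clause lie in distinct arrays. Given $m$-bit strings at the slots of a recovery set for a variable's slot, we \emph{read} the variable by adding the strings modulo two and taking the assigned bit.

A \emph{test} consists of a clause and one recovery set for each of its variables. All the slots of a test lie in distinct blocks. Call $T\subset\{1,\ldots,d\}$ \emph{forbidden} if there is a test such that $|T\cap B|=tg$ for each of its slots $(B,t)$, and the values read from the strings $\lab(T\cap B)$ falsify its clause. Define
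\[
H(T):=\sum_BF(|T\cap B|)-\beta r\cdot\mathbf 1\{T\text{ is forbidden}\},\qquad P(T):=\frac{z^{|T|}e^{H(T)}}Z,\qquad\lambda_0:=\frac{e^{\Phi d/k}}Z,
\]
where $Z$ normalizes $P$.

To decide whether $T$ is forbidden, it suffices to inspect, for each clause, the $L\le d$ recovery sets of each of its variables separately. The numbers $e^{H(T)}$ and $e^{a_i}$ are integer powers of $1+1/L$, with exponents at most $d^2$ in absolute value. This gives the claims on time and bit length. The empty set is not forbidden, so $\lambda(P)\ge P(\emptyset)=1/Z$. Also $\lambda_0\ge1/Z$. Since $H(T)\le|T|$, for $z=1/d$ we have $Z\le(1+e/d)^d<16$. This proves (3).

To prove (1), store a satisfying assignment in the arrays, and extend it to a codeword in each. For each block $B$, let $S^B$ be the chain that Lemma~\ref{lem:wom} provides for the values of the codeword at the slots $(B,1),\ldots,(B,L)$. Define
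\[
\ell(T):=\sum_B\ell_{S^B}(T\cap B).
\]
If $T$ is not forbidden then $\ell(T)\le H(T)$, by admissibility. Suppose that a test forbids $T$. The values read from the codewords satisfy its clause. Hence, at some slot $(B,t)$ of the test, $\lab(T\cap B)$ differs from the value of the codeword. It follows that $|(T\cap B)\setminus S^B_t|>r$, and~(\ref{eq:chain}) again gives $\ell(T)\le H(T)$. Therefore $z^{|T|}e^{\ell(T)}/Z$ is an independent component of $P$. Each $\ell_{S^B}$ has zero loss, so the weight of this component is $\lambda_0$.

We turn to (2). Since $P>0$, the function $p\mapsto1/\max_T(Q_p(T)/P(T))$ is continuous, and $\lambda(P)$ is its supremum over $(0,1)^d$. It is thus enough to bound the weight of a component with full support. Such a component has the form $z^{|T|}e^{\ell(T)}/Z$, with $\ell\le H$ affine. Adjusting constant terms, write
\[
\ell(T)=\sum_B\ell_B(T\cap B)-\zeta,\qquad\text{where }\max_{A\subset B}\big(\ell_B(A)-F(|A|)\big)=0\text{ for each }B.
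\]
Let $A_B$ attain this maximum. Evaluating $\ell\le H$ at $\bigcup_BA_B$ shows that $\zeta\ge0$. Each $\ell_B$ is admissible, and the weight of the component is
\begin{equation}\label{eq:weight}
\lambda_0\exp\Big(-\zeta-\sum_B\Delta(\ell_B)\Big).
\end{equation}

For each slot $x=(B,t)$, let $T_x\subset B$ maximize $\ell_B$ among the sets of size $tg$. Let $\sigma_x:=\sigma_t(\ell_B)$, and call $\bar\sigma_x:=\min(\sigma_x,g)$ the \emph{cost} of $x$. For each variable, select a recovery set of least total cost. Its $L$ recovery sets are disjoint, so the selected one has at most a fraction $1/L$ of the total cost of the array. Read the variable from the strings $\lab(T_x)$ on the selected set.

Because $\Psi$ is unsatisfiable, the resulting assignment falsifies a clause. This clause and the recovery sets selected for its variables form a test. Let $X$ be the set of slots of this test. Let $T$ be the union of the sets $T_x$ with $x\in X$, and of the sets $A_B$ over the blocks having no slot in $X$. Then $T$ is forbidden, and the inequality $\ell(T)\le H(T)$ reads
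\[
\zeta+\sum_{x\in X}\sigma_x\ge\beta r.
\]
Since $\beta r\le g$, this remains true with $\bar\sigma_x$ in place of $\sigma_x$. The variables of the clause lie in distinct arrays, so $\zeta+\frac1L\sum_x\bar\sigma_x\ge\beta r$, where the sum is now over all slots. Lemma~\ref{lem:stab} and the inequality $z\beta L\le1$ yield
\[
\zeta+\sum_B\Delta(\ell_B)\ge\frac{z\beta L}{40}\Big(\zeta+\frac1L\sum_x\bar\sigma_x\Big)\ge\frac{zr}{160L}=\frac{zd}{160\,u\chi\,q^{2u+1}(q+1)}.
\]
For $q\ge320u\chi$, this is at least $zd\,q^{-2u-3}$. Statement (2) now follows from~(\ref{eq:weight}).
\end{proof}

\subsection{Optimality of the Exponent}

Let $s_\nu$ be the infimum of the numbers $s$ such that satisfiability of $\nu$-CNF formulas with $n$ variables can be decided in time $O(2^{sn})$, and let $s_\infty:=\sup_\nu s_\nu$. ETH asserts that $s_3>0$, and SETH that $s_\infty=1$~\cite{IP}. All algorithms here are deterministic.

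We use the Sparsification Lemma~\cite{IPZ,IP} in the following form. For each $\nu$ and $\gamma>0$ there is $\Gamma$ such that any $\nu$-CNF formula with $n$ variables can be written, in time $2^{\gamma n}\poly(n)$, as a disjunction of at most $2^{\gamma n}$ $\nu$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Gamma$ clauses.

Combining this with Lemma~\ref{lem:red}, we obtain the counterpart of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $0\le\theta<s_\infty/2$ and $C\ge1$. Let $\epsilon=\epsilon(d)$ be either a positive constant that is sufficiently small in terms of $\theta$ and $C$, or of the form $c\,d^{-\kappa}$ with rational $c>0$ and $0<\kappa\le2$. Then neither of the following tasks can be performed in time $C^d\epsilon^{-\theta d}\poly(b)$:
\begin{enumerate}
\item[(a)] estimating $\lambda(P)$ within $\pm\epsilon$, for all sources $P>0$ with $\lambda(P)\ge1/16$;
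\item[(b)] estimating $\lambda(P)$ within a factor $N^\epsilon$, for all sources $P>0$.
\end{enumerate}
In particular, under SETH this holds for every $\theta<1/2$.
\end{theorem}
\begin{proof}
Suppose that there is such an algorithm for one of the tasks. Choose $\nu$ with $s_\nu>2\theta$. Then choose $u\ge6$ and $\gamma>0$ such that
\[
s:=\gamma+\frac{1+\theta(2u+6)}{u-5}<s_\nu.
\]
Take a $\nu$-CNF formula with a large number $n$ of variables, and sparsify it. Each resulting formula $\Psi$ can be $\chi$-colored greedily, with $\chi:=\Gamma\nu$.

Let $q$ be the largest power of two with $q^{2u+5}\le1/\epsilon(n)$. We may assume that $q$ exceeds any threshold depending on $u$, $\chi$ and $C$, because either $\epsilon$ is a small enough constant or $q$ tends to infinity with $n$. Let $r$ be the least positive integer for which $d=u\chi q^{u+1}(q+1)r$ satisfies $n\le(u-5)\,d\log_2q$. Since $1/\epsilon(n)=O(n^2)$, we have $\log q=O(\log n)$ and
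\[
q^{u+2}=O\big(n^{(2u+4)/(2u+5)}\big)=o(n/\log n).
\]
Therefore $d\log_2q=(1+o(1))\,n/(u-5)$. The ratio $\epsilon(d)/\epsilon(n)$ equals $1$ if $\epsilon$ is constant. Otherwise it equals $(n/d)^\kappa$, which is between $1$ and $O(\log^2q)$. Since $q^{2u+5}\le1/\epsilon(n)<(2q)^{2u+5}$, in both cases
\begin{equation}\label{eq:eps}
q^{2u+4}\le1/\epsilon(d)\le q^{2u+6}.
\end{equation}

Write $\epsilon=\epsilon(d)$ and $x:=q^{-2u-3}$, so that $q\epsilon\le x\le1$. For task (a), apply Lemma~\ref{lem:red} with $z=1/d$. The values of $\lambda(P)$ in the satisfiable and unsatisfiable cases are separated by at least $\lambda_0(1-e^{-x})\ge x/32>3\epsilon$. For task (b), take $z=1$. The two cases are then separated by a factor of at least $e^{dx}>N^{3\epsilon}$. Either way, one call to the algorithm decides whether $\Psi$ is satisfiable.

For large $q$, both $C^d$ and the factor $2^{O(d)}$ in Lemma~\ref{lem:red} are at most $q^d$. By~(\ref{eq:eps}), the original formula is decided in time
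\[
2^{\gamma n}\,q^{(1+\theta(2u+6))d}\,\poly(n)=2^{(s+o(1))n}.
\]
This contradicts $s<s_\nu$.
\end{proof}

\begin{corollary}
Under ETH, approximating $\lambda(P)$ within a constant factor requires time $N^{\Omega(\log\log N)}$, and no scheme achieves additive error $\epsilon$ in time $f(\epsilon)\poly(N,b)$, for any function $f$. Under SETH, for each $\delta>0$, no algorithm achieves a constant factor in time $d^{(1/2-\delta)d}\poly(b)$, and none computes $\lambda(P)$ within $\pm d^{-2}$ in time $d^{(1-\delta)d}\poly(b)$.
\end{corollary}
\begin{proof}
For constant factors, use part (b) with $\epsilon=c/d$, so that $N^\epsilon=2^c$. For the statement about $f$, use part (a) with $\theta=0$ and constant $\epsilon$. For the last statement, use part (a) with $\epsilon=d^{-2}$.
\end{proof}

\section{Proof of Concept}

We close by applying the scheme to a source with no structure at all, drawn uniformly from the simplex of distributions on $\{0,1\}^d$. The heaviest point mass of such a source has weight asymptotic to $(d\ln2)/2^d$. Its best independent component turns out to be heavier by a factor of order $\ln d$. The constant $1/2$ below is the exponent of Theorem~\ref{thm:upper}, which now appears without any complexity assumption.

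Write $P=E/\sum_\omega E_\omega$, where the $E_\omega$ are independent exponential random variables with mean one. In this section, $\LP(p)$ is posed with $\ln E$ in place of $\ln P$. This multiplies all weights by $\sum_\omega E_\omega$.

\begin{lemma}\label{lem:gamma}
Fix $p\in[0,1]^d$, and let $j$ be the dimension of $\Omega_p$. Then $\LP(p)$ has an optimal solution whose weight $M_p$ has density $x^je^{-x}/j!$ on $(0,\infty)$.
\end{lemma}
\begin{proof}
The case $j=0$ is immediate. Otherwise, identify $\Omega_p$ with $\{0,1\}^j$ and $p$ with a point of $(0,1)^j$. The objective of $\LP(p)$ is then $\ell(p)$. Choose $p'\in(0,1)^j$ lying on no hyperplane spanned by points of $\{0,1\}^j$. Take it so close to $p$ that every simplex with vertices in $\{0,1\}^j$ that contains $p'$ also contains $p$.

For an affinely independent set $S$ of $j+1$ vertices, let $\ell^S$ be the affine function that agrees with $\ln E$ on $S$. Almost surely, the lower convex hull of the points $(\omega,\ln E_\omega)$ projects to a triangulation of the cube. So there is exactly one $S$ whose convex hull contains $p'$ and for which $\ell^S$ is feasible. This hull also contains $p$, so $\ell^S$ is optimal.

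For fixed $S$, the law of the coefficients of $\ell^S$, restricted to the event that $\ell^S$ is feasible, has density
\[
J_S\prod_{\omega\in S}e^{\ell(\omega)}\prod_{\omega\in\{0,1\}^j}\exp\big(-e^{\ell(\omega)}\big),
\]
where $J_S$ is a constant Jacobian. Write $e^\ell=xQ$, where $x=w(\ell)$ and the distribution $Q$ depends only on the slopes of $\ell$. Replacing the constant term of $\ell$ by the variable $x$ contributes a factor $1/x$. The density becomes $x^je^{-x}J_S\prod_{\omega\in S}Q(\omega)$. Integrating out the slopes, and summing over the $S$ whose hull contains $p'$, leaves a constant multiple of $x^je^{-x}$.
\end{proof}

\begin{theorem}\label{thm:random}
If $P$ is uniform among the distributions on $\{0,1\}^d$ then, as $d\to\infty$,
\[
\frac{2^d\,\lambda(P)}{d\ln d}\longrightarrow\frac12\qquad\text{in probability.}
\]
\end{theorem}
\begin{proof}
By the law of large numbers, it suffices to show that $M:=\lambda(P)\sum_\omega E_\omega$ is asymptotic to $\frac12d\ln d$ in probability. Fix $0<\gamma<1/2$.

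For the upper bound, let $h:=\sqrt{\gamma/d}$. Lemmas~\ref{lem:lp} and~\ref{lem:round} give $M\le e^{8\gamma}\max_{p\in G_h^d}M_p$. By Lemma~\ref{lem:gamma}, $\E(e^{(1-\gamma)M_p})\le\gamma^{-d-1}$. Markov's inequality and a union bound yield
\[
\Prob\big(M\ge e^{8\gamma}x\big)\le\big(4\sqrt{d/\gamma}\big)^d\,\gamma^{-d-1}e^{-(1-\gamma)x}.
\]
This tends to zero for $x=\frac{1/2+\gamma}{1-\gamma}\,d\ln d$.

For the lower bound, let $X$ be a maximal subset of $[0,1]^d$ with pairwise Euclidean distances at least $2\sqrt{\ln d}$. The balls of this radius around its points cover the cube. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$, so
\[
|X|\ge\Big(\frac d{8\pi e\ln d}\Big)^{d/2}.
\]
For $x\in X$, let $Q^x:=\otimes_iBe(x_i^2)$. By~(\ref{eq:aff}), distinct $x,x'\in X$ satisfy
\[
\sum_\omega\min\big(Q^x(\omega),Q^{x'}(\omega)\big)\le\rho(Q^x,Q^{x'})\le e^{-\|x-x'\|^2/2}\le d^{-2}.
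\]
Let $\mu:=(1/2-\gamma)\,d\ln d$, and let $Y$ count the $x\in X$ with $E\ge\mu Q^x$. For any nonnegative vector $v$, we have $\Prob(E\ge v)=\exp(-\sum_\omega v_\omega)$. Hence each of these events has probability $e^{-\mu}$, and any two occur together with probability at most $e^{-2\mu+\mu/d^2}$. It follows that $\E(Y)=|X|e^{-\mu}\to\infty$, and that $\E(Y^2)\le\E(Y)+(1+o(1))\E(Y)^2$. By Chebyshev's inequality, with probability tending to one we have $Y>0$, and therefore $M\ge\mu$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\end{document}
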